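# Worst-case error of Back and Front Door partitions on Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Back Door and Front Door theorems for Chain Event Graphs (CEGs) condition on a partition into events in place of a set of variables. We ask what is gained if the resulting expression need only approximate the causal effect, uniformly over all positive edge probabilities.

Consider a Bayesian Network with one treatment, an outcome descended from it, and at least three values for every other variable. We prove that an observable partition with $k$ cells has worst-case error 1 unless some valid blocking set of variables has at most $k^{\log_2 3}$ strata. If the other variables have equally many values the bound is $k$, which is sharp. This holds for the Back Door expression and, when treatment and outcome are confounded, for the Front Door expression.

Asymmetric problems behave differently. We construct CEGs of depth $d$ on which two cells give a Back Door error of $2^{-\Omega(d)}$, although an exact partition needs $2^{\Omega(d)}$ cells. For square-free CEGs of bounded branching, both rates are optimal up to the constants in the exponents.

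*Keywords:* Back Door theorem, Bayesian Network, causal identifiability, Chain Event Graph, Front Door theorem, lower bound, worst-case bias

## 1. Introduction

In this paper we study the limits of adjustment by events. Building on [12, 14], Thwaites [13] gave Back Door and Front Door theorems for Chain Event Graphs (CEGs) whose blocking sets are partitions of the root-to-sink paths. These are far more numerous than the sets of variables allowed by Pearl's theorems [8] for Bayesian Networks (BNs). One might hope to go further, by weakening the conditions on the partition and accepting a small error in return for fewer cells or fewer observations.

For sets of variables, exact validity is well understood. There are complete criteria for the Back Door expression [9, 11] and, following Wu and Robeva [18], for the Front Door expression [4]. Smallest valid sets can be found from minimum cuts [16, 17]. Garrabrant et al. [5] characterise exact conditional independence for arbitrary functions of the variables, and Tikka et al. [15] show that context-specific independence can make further effects identifiable. These results say when an identity holds. They leave open how close an arbitrary partition can come when it fails.

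We show that the answer depends on the symmetry of the problem. On a BN whose variables other than treatment and outcome have at least three values, a partition with too few cells has the largest possible worst-case error. This remains so if its cells depend on the treatment, on later variables or on the outcome. On asymmetric CEGs, by contrast, the graph alone can guarantee an exponentially small error for an effect which is not identifiable.

Section 2 defines our measures of error. Section 3 gives the lower bound for BNs, for both expressions. Section 4 gives the asymmetric constructions for the Back Door expression, with matching limits on their accuracy. Section 5 lists some remaining questions.

## 2. Definitions and notation

We use the notation of [13]. A CEG is obtained from a finite event tree whose non-leaf vertices each have at least two emanating edges and are grouped into *stages*. The vertices in a stage share one vector of edge probabilities, and edges sharing a probability have the same *colour*. Vertices with identical coloured futures are merged into *positions*. Events are sets of root-to-sink paths, and $\pi(\Lambda)$ is the probability of the event $\Lambda$.

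We regard the stages as known and their probability vectors as unknown. The parameter $\theta$ ranges over all choices of a strictly positive vector for each stage. The *depth* of a CEG is the greatest number of edges on a path. A CEG is *square-free* if no path meets a stage twice.

**Definition 1. (Singular manipulation)** Let $W_X$ be a set of positions met exactly once by every path, and choose one edge from each. The manipulation gives these edges probability 1 and leaves the probabilities at all other positions unchanged. The paths using a chosen edge form the event $\Lambda_x$, and manipulated probabilities are written $\hat\pi$.

We assume throughout that $W_X$ is a union of stages, and that the chosen edges within a stage have the same colour, as in [13, Section 3.4]. The *effect* on an event $\Lambda_y$ is $\hat\pi(\Lambda_y)$.

A BN on a directed acyclic graph $G$, with finite state spaces, gives a square-free CEG. We list the variables in a topological order, with one stage for each variable and each configuration of its parents. Paths are then configurations of all the variables, and Do $X=x$ is a singular manipulation.

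### 2.1. Worst-case error

For a partition $\{\Lambda_z\}$ of the paths into *cells*, the Back Door and Front Door expressions are

$$
\mathrm B=\sum_z \pi(\Lambda_z)\,\pi(\Lambda_y\mid\Lambda_x,\Lambda_z),
\qquad
\mathrm F=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_{x'}\pi(\Lambda_{x'})\,\pi(\Lambda_y\mid\Lambda_{x'},\Lambda_z).
$$

We use $\mathrm F$ only on BNs, where $\Lambda_{x'}=\{X=x'\}$. We consider only partitions for which the expression is defined. For $\mathrm B$, every cell must meet $\Lambda_x$. For $\mathrm F$, the sum is over the cells meeting $\Lambda_x$, and these must meet every $\Lambda_{x'}$.

**Definition 2. (Worst-case error)** The worst-case errors of the partition are

$$
\beta_{\mathrm B}=\sup_\theta|\mathrm B-\hat\pi(\Lambda_y)|,
\qquad
\beta_{\mathrm F}=\sup_\theta|\mathrm F-\hat\pi(\Lambda_y)|.
$$

Both lie in $[0,1]$. Note that the constant guess $1/2$ has error at most $1/2$.

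A Back Door partition in the sense of [13, Definition 5] satisfies, for every cell,

$$
\text{(A)}\quad \hat\pi(\Lambda_y\mid\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z),
\qquad
\text{(B)}\quad \hat\pi(\Lambda_z)=\pi(\Lambda_z).
$$

**Definition 3. (Defect)** The defect of the partition is

$$
\delta=\sup_\theta\sum_z\hat\pi(\Lambda_z)\,
\bigl|\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)-\hat\pi(\Lambda_y\mid\Lambda_z)\bigr|.
$$

So $\delta=0$ exactly when (A) holds for all $\theta$. If (B) holds for all $\theta$, then $\beta_{\mathrm B}\le\delta$.

## 3. A lower bound for symmetric problems

Consider a BN on $G$ in which some variables may be hidden. The treatment $X$ and outcome $Y$ are distinct observed variables with at least two values each, and $\Lambda_y=\{Y=y\}$. A partition is *observable* if the cell of a configuration depends only on its observed values.

Let $G_{\underline X}$ and $G_{\overline X}$ be obtained by deleting the edges out of and into $X$ respectively. Let $Z$ be a set of observed variables other than $X$ and $Y$.

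- $Z$ is a *Back Door set* if it contains no descendant of $X$ and d-separates $X$ from $Y$ in $G_{\underline X}$.
- $Z$ is a *Front Door set* if it is d-separated from $X$ by the empty set in $G_{\underline X}$, and d-separates $X$ from $Y$ in $G_{\overline X}$.

The second condition is the criterion of [18], in the form given in [4, 17]. The strata $\{Z=z\}$ have $\beta_{\mathrm B}=0$ in the first case [8] and $\beta_{\mathrm F}=0$ in the second [4, 18]. Let $\kappa_{\mathrm B}$ and $\kappa_{\mathrm F}$ be the least numbers of strata of such sets, with the value $\infty$ if there is no such set.

**Theorem 1. (All-or-nothing theorem)** *Suppose that $Y$ is a descendant of $X$, and that every variable other than $X,Y$ has at least three values. For an observable partition with $k$ cells:*

1. *If $\beta_{\mathrm B}<1$, then $\kappa_{\mathrm B}\le k^{\log_2 3}$.*
2. *If $\beta_{\mathrm F}<1$, and $X,Y$ have a common ancestor in $G_{\underline X}$, then $\kappa_{\mathrm F}\le k^{\log_2 3}$.*

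*If the numbers of values of the observed variables other than $X,Y$ are all powers of one integer, both bounds improve to $k$.*

The proof is in the appendix. In the last case the theorem determines the best worst-case error attainable with at most $k$ cells. It is 0 if $k\ge\kappa$, and 1 if $k<\kappa$.

The common ancestor in part 2 excludes only the unconfounded case. There the effect is $\pi(\Lambda_y\mid\Lambda_x)$, and the partition $\{\Lambda_y,\Lambda_y^c\}$ makes $\mathrm F$ exact.

**Example 1.** *Summary scores*

Let $G$ consist of the edge $X\to Y$ and $n$ paths $X\leftarrow A_i\leftarrow B_i\to C_i\to Y$ through observed three-valued variables. Then $\kappa_{\mathrm B}=3^n$. Any fixed score with at most $3^n-1$ levels therefore has worst-case Back Door error 1, however it is computed from the $3n+2$ measurements.

## 4. Approximate Back Door partitions for asymmetric problems

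Nothing like Theorem 1 holds for general CEGs. We begin with a small illustration.

**Example 2.** *An alarm*

A machine has binary switches $U,W$ and $\ell\ge1$ components, all mutually independent. Component $i$ is faulty with probability $p_i$. An alarm sounds if $U=1$ and no component is faulty, or if $W=1$ and every component is faulty. Let $\Lambda_0$ be the event that there is no alarm.

A binary treatment $X$ and a binary outcome $Y$ follow. On $\Lambda_0$, the probability of $x$ is $e_U$, and the probability of $y$ after $x$ is $m_W$. Off $\Lambda_0$, each of these is governed by a single stage. One further stage governs $Y$ in untreated machines. This CEG is square-free, with depth $d=\ell+4$.

The partition $\{\Lambda_0,\Lambda_0^c\}$ satisfies (B), and (A) holds on $\Lambda_0^c$. Put $\alpha=\prod_i(1-p_i)$ and $\gamma=\prod_i p_i$, and let $a,b$ be the distributions of $U,W$. Then

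$$
J_{uw}:=\pi(\Lambda_0,U=u,W=w)=a_ub_w(1-u\alpha-w\gamma),
\qquad
\det J=-a_0a_1b_0b_1\alpha\gamma .
$$

The term of $\Lambda_0$ in Definition 3 equals

$$
\frac{|e_1-e_0|\,|m_1-m_0|\,|\det J|}{e_0(J_{00}+J_{01})+e_1(J_{10}+J_{11})}.
$$

This is not identically zero. Since $J_{u0}\ge a_ub_0(1-\alpha)$, it is at most $\alpha\gamma/(1-\alpha)$. Since $1-\alpha\ge p_1$, this in turn is at most $\prod_{i\ge2}p_i(1-p_i)$. Hence

$$
0<\beta_{\mathrm B}=\delta\le4^{5-d}.
$$

Conditioning on $\Lambda_0$ creates a collider bias. Such biases are known to be small when the associations producing them are weak [2]. Here no association is assumed to be weak, and the bound follows from the graph alone.

### 4.1. Two cells in place of exponentially many

Let $n\ge1$ and $r\ge2$. Choose a set $\Gamma\subset\{0,1\}^{8n}$ of $2^n$ words, any two differing in at least $2n$ coordinates. Gilbert's greedy construction [6] supplies one, because a Hamming ball of radius $2n$ contains fewer than $2^{7n}$ words.

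Let $U,V,W$ be words of length $8n$ over $\{0,\dots,r-1\}$. Each of their $24n$ coordinates is governed by a single stage of its own, so the coordinates are independent. Put

$$
\Lambda_0=\{U\in\Gamma,\ W\in\Gamma,\ V\ne U,\ V\ne W\}.
$$

Binary variables $X,Y$ follow, with stages as in Example 2. So the probabilities of $x$, and of $y$ after $x$, are $e_U,m_W$ on $\Lambda_0$ and $e_*,m_*$ off it. Call this square-free CEG $C_n$. Its depth is $24n+2$.

**Theorem 2. (Exponential saving)** *For the manipulation Do $X=x$ on $C_n$:*

1. *The partition $\{\Lambda_0,\Lambda_0^c\}$ satisfies (B), and has $\beta_{\mathrm B}\le\delta\le3\cdot2^{-n}$.*
2. *Among all partitions of the paths, the least number of cells giving $\beta_{\mathrm B}=0$ is $2^n+1$.*
3. *The effect is not identifiable from the joint distribution of $X$, $Y$ and the indicator of $\Lambda_0$.*

The proof is in the appendix. Under the hypotheses of Theorem 1, two cells with any error below 1 would imply an exact partition with at most three cells.

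### 4.2. Limits on the improvement

The partition by the positions in $W_X$ is always exact. So a CEG of depth $d$, with at most $r$ edges from each position, never needs more than $r^d$ cells. The number of cells in Theorem 2 is therefore of the largest possible exponential order. The next result gives the corresponding limit on the error.

**Theorem 3. (Gap theorem)** *Consider a singular manipulation, as in Section 2, of a square-free CEG of depth $d$, and any outcome event. For a partition with $k$ cells:*

1. *Either $\delta=0$ or $\delta\ge4^{1-d}$.*
2. *Either $\beta_{\mathrm B}=0$ or $\beta_{\mathrm B}\ge(4k+4)^{-(k+1)d}$.*

The proof is in the appendix. By part 1 and Example 2, for $d\ge5$ the infimum of the non-zero defects at depth $d$ lies between $4^{1-d}$ and $4^{5-d}$. So the base 4 is exact. By part 2, an inexact two-cell partition has error at least $12^{-3d}$, even allowing for cancellation between its cells.

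## 5. Discussion

On the symmetric problems of Theorem 1 with equal numbers of values, no weakening of the conditions in [13] can save a single cell while retaining any guarantee of accuracy. On asymmetric problems, an exponentially small relaxation of condition (A) can save exponentially many cells. A complete criterion for identifiability on CEGs, as proposed in [13], would therefore reject some effects which the observed distribution always determines to high precision.

Our partitions are fixed before $\theta$ is known, and the worst cases in Theorem 1 involve small treatment probabilities. That theorem does not apply to strata chosen from the data, as in [1], or to models whose treatment probabilities are bounded away from zero.

Several questions remain. Our proof of Theorem 1 uses a third value at each variable, and we do not know what holds for binary networks. Nor do we know whether the exponent $\log_2 3$ can always be replaced by 1. It would also be useful to have Front Door versions of Theorems 2 and 3.

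## Appendix A.

### Proof of Theorem 1

We treat the Back Door (BD) and Front Door (FD) cases together, and assume that the relevant worst-case error is less than 1.

Label the values of each variable $0,1,2,\dots$, and fix $x'\ne x$. A vertex counts as its own ancestor and descendant. The *family* of $i$ is $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$, and a *row* of $i$ is a configuration of $\mathrm{pa}(i)$. Define sets of vertices as follows.

- **BD.** Among the ancestors of $Y$ other than $X$, let $F$ contain the descendants of $X$, and $R$ the rest. Put $S=\mathrm{pa}(X)$ and $F^+=F$.
- **FD.** Among the ancestors of $Y$ in $G_{\underline X}$, let $F$ contain those sharing an ancestor with $X$ in that graph, and $R$ the rest. Let $S$ be the union of $\mathrm{fa}(i)\setminus\{X\}$ over the children $i\in R$ of $X$. Let $F^+$ consist of $F$ and the proper ancestors of $X$.

In both cases let $T$ be the set of vertices of $R$ with a child in $F$. The definitions give the following facts.

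- **(G1)** $Y\in F$, and every other vertex of $F$ has a child in $F$. The sets $R$ and $F^+$ are disjoint. Parents of $R$ lie in $R\cup\{X\}$, parents of $F$ in $T\cup F\cup\{X\}$, and parents of $F^+\setminus F$ in $F^+$. None of these parents is $Y$.
- **(G2)** Every vertex of $R$ has a directed path within $R$, possibly of length zero, to $S\cup T$ in case BD and to $T$ in case FD.
- **(G3)** In case BD, every vertex of $F$ has a parent in $F\cup\{X\}$. In case FD, $X$ has a parent, and every vertex of $F^+$ either has a parent in $F^+$ or is a parentless ancestor of $X$. We call the latter vertices *sources*. There are no sources in case BD.

Let $H$ be the undirected graph on $R$ joining two vertices when both lie in $\mathrm{fa}(i)$ for some $i\in R$. A *crossing* is a path in $H$ from $T$ to $S$, possibly a single vertex.

**Lemma 1.** *Let $Z\subseteq R$ be observed and meet every crossing. In case BD it is a Back Door set. In case FD it is a Front Door set, provided that no child of $X$ lies in $F$.*

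*Proof.* By [7], $Z$ d-separates $X$ from $Y$ exactly when it separates them in the moral graph of the ancestors of $\{X,Y\}\cup Z$. Work in $G_{\underline X}$ in case BD and in $G_{\overline X}$ in case FD. In both, these ancestors are $R\cup F\cup\{X\}$.

The moral neighbours of $X$ are $S$, and the families of vertices of $F$ lie in $F\cup T$. So on a moral path from $X$ to $Y$, the first vertex $u$ in $F\cup T$ lies in $T$. The part of the path between $u$ and the last vertex of $S$ at or before $u$ is a crossing, and so meets $Z$. The remaining condition on $Z$ holds by the definition of $R$. ∎

A *reference configuration* is arbitrary on $R$, has $X=x'$ in case BD and $X=x$ in case FD, and is 0 elsewhere. Let $c$ be one, lying in the cell $\Lambda_z$. Put

$$
A=\Lambda_z\cap\Lambda_x\quad\text{(BD)},\qquad
A=\Lambda_z\cap\Lambda_{x'}\quad\text{(FD)}.
$$

This set is non-empty because the expression is defined. For $s\in\{1,2\}$, let $v(c,s)$ be the partial configuration equal to $c$ on $R$, to $x$ at $X$, and to $s$ on $F^+\setminus\{Y\}$.

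**Lemma 2.** *Let $v=v(c,s)$ and $a\in A$. There is $w\in A$ such that:*

*(a) $w=v$ on $\mathrm{pa}(Y)$;*

*(b) if $i\in F\setminus\{Y\}$ and $w_i=s\ne a_i$, then $w=v$ on $\mathrm{pa}(i)$;*

*(c) if $i\in R$ and $w_i\in\{v_i,a_i\}$, then $w=v$ on $\mathrm{fa}(i)$ or $w=a$ on $\mathrm{fa}(i)$;*

*(d) in case BD, $w=a$ on $S$.*

*Proof.* If $a=v$ on $\mathrm{pa}(Y)$, take $w=a$. Assume otherwise.

The row of a vertex determined by $v$ is called its $v$-row, and similarly for $a$ and $c$. By (G3), the $c$-row and $v$-row differ at every vertex of $F^+$ except the sources. Fix a value $t$ of $Y$, and give every row a *default* value as follows.

| Vertex | Default |
|---|---|
| $i\in R$ | $v_i$ in the $v$-row; a value outside $\{v_i,a_i\}$ in other rows |
| a source | $s$ |
| other $i\in F^+\setminus\{Y\}$ | $s$ in the $v$-row; $0$ in the $c$-row; $3-s$ in other rows |
| $Y$ | $t$ in the $v$-row; $0$ in other rows |
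| $X$ | $x'$, except that in case FD it is $x$ in the $c$-row |
| any other vertex | $0$ |

We also allow some *exceptions*. These are the value 0 at each source, and the value $a_i$ in the $a$-row of each vertex $i$, where this is not the default. List them without repetition, with the zeros at sources first. For small $\varepsilon>0$, give the $j$th exception probability $\varepsilon^{2^j}$, and give each default the remaining probability in its row.

A possible configuration is determined by the set of exceptions it uses. Its probability is asymptotic to a power of $\varepsilon$, and different sets give different powers. So conditional on any event of positive probability, the distribution tends to a point mass as $\varepsilon\to0$. The event $A$ has positive probability, since it contains $a$.

We claim that the weight of $\pi(\Lambda_y\mid A)$ in the expression tends to 1.

In case BD this weight is $\pi(\Lambda_z)$. The defaults generate $c$, so the claim holds.

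In case FD the weight is $\pi(\Lambda_z\mid\Lambda_x)\pi(\Lambda_{x'})$. The defaults give every proper ancestor of $X$ the value $s$, so $\pi(\Lambda_{x'})\to1$. A configuration whose only exceptions are zeros at sources has a smaller exponent than any other. If it has $X=x$, then all parents of $X$ are 0, hence so are all proper ancestors of $X$, and it uses the zero at every source. These zeros and the defaults generate $c$. So $\pi(c\mid\Lambda_x)\to1$, and the claim holds.

Under the manipulation the defaults generate $v$ and $Y=t$. So $\hat\pi(\Lambda_y)$ tends to 1 if $t=y$, and to 0 otherwise.

Suppose that, for every $t$, no possible configuration in $A$ uses the $v$-row of $Y$. Then $\pi(\Lambda_y\mid A)$ does not depend on $t$, and has a limit $\lambda\in\{0,1\}$. Choose $t$ so that $\hat\pi(\Lambda_y)\to1-\lambda$.

For fixed $\varepsilon$, the weight, $\pi(\Lambda_y\mid A)$ and the effect are continuous at our parameter value, since their denominators are positive. A sufficiently small perturbation therefore makes all parameters positive and preserves the three limits. The expression is a convex combination of probabilities, so it tends to $\lambda$. The worst-case error is then 1, a contradiction.

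Hence for some $t$ there is a possible $w\in A$ satisfying (a). At each vertex $i$, either $w$ uses the default, or $w=a$ on $\mathrm{fa}(i)$, or $i$ is a source with value 0. Properties (b), (c) and (d) now follow from the table. ∎

**Lemma 3.** *Two reference configurations in the same cell cannot differ at every vertex of a crossing. In case FD, no child of $X$ lies in $F$.*

*Proof.* Let $c^1,c^2$ be reference configurations in one cell, possibly equal, and put $v^s=v(c^s,s)$. We apply Lemma 2 alternately to $v^1$ and $v^2$.

List $F\setminus\{Y\}$ as $i_1,\dots,i_q$, with children before parents. Suppose that $a\in A$ agrees with $v^{3-s}$ on $i_1,\dots,i_j$, and let $w$ be given by Lemma 2 for $v^s$. Each $i_l$ is a parent of $Y$ or of an earlier vertex in the list. So (a) and repeated use of (b) give $w=v^s$ on the parents of $Y,i_1,\dots,i_j$. In particular, if $j<q$ then $w=v^s$ on $i_1,\dots,i_{j+1}$.

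Starting from $j=0$, we obtain $a\in A$ which agrees with $v^{3-s}$ on $F\setminus\{Y\}$, for some $s$. For any such $a$ and $s$, the corresponding $w$ agrees with $v^s$ on all parents of $F$. These include $F\setminus\{Y\}$ and $T$. In case FD we have $w_X=x'\ne v^s_X$, so $X$ is not a parent of $F$. This proves the second statement.

Now work backwards along the paths of (G2), using (c) and, in case BD, (d). This gives

$$
\text{for every } i\in R,\quad w=v^s\text{ on }\mathrm{fa}(i)\quad\text{or}\quad w=a\text{ on }\mathrm{fa}(i). \tag{A.1}
$$

In case FD the first alternative is impossible for a child of $X$. So $w=a$ on $S$ in both cases.

Suppose that $c^1,c^2$ differ at every vertex of a crossing $z_1,\dots,z_p$, with $z_1\in T$ and $z_p\in S$. Suppose also that $a$ agrees with $v^{3-s}$ on $z_1,\dots,z_j$, where $0\le j\le p$. We know that $w=v^s$ at $z_1$.

Let $l\le j$ and $l<p$, and suppose that $w=v^s$ at $z_l$. Then $w\ne a$ at $z_l$. Applying (A.1) to a family containing $z_l$ and $z_{l+1}$ gives $w=v^s$ at $z_{l+1}$.

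So if $j<p$ we may replace $(a,s,j)$ by $(w,3-s,j+1)$. Starting from $j=0$, we reach $j=p$. Then $w=v^s\ne a$ at $z_p$, which contradicts $w=a$ on $S$. ∎

We can now count cells. Every crossing contains an observed vertex. Otherwise there would be two reference configurations with equal observed values, and hence in the same cell, contradicting Lemma 3.

Let $n_i$ be the number of values of variable $i$, and fix an integer $b\ge2$. Give each observed $i\in R$ capacity $\lfloor\log_b n_i\rfloor$, and each hidden vertex infinite capacity. The integral max-flow min-cut theorem [3] gives an integer $m$ and

- an observed set $Z\subseteq R$ of total capacity $m$ which meets every crossing;
- $m$ crossings, not necessarily distinct, which use no vertex more often than its capacity.

For each $\sigma\in\{0,\dots,b-1\}^m$, form a reference configuration in which each observed $i\in R$ injectively encodes the digits $\sigma_l$ of the crossings through $i$. Its cell does not depend on the hidden values.

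If $\sigma_l\ne\sigma'_l$, the two configurations differ at every observed vertex of the $l$th crossing. We may choose them to differ at its hidden vertices too, so by Lemma 3 they lie in different cells. Hence $k\ge b^m$.

By Lemmas 1 and 3, $Z$ is a valid set of the relevant type, so $\kappa\le\prod_{i\in Z}n_i$. If these $n_i$ are powers of $b$, the product is $b^m\le k$. In general take $b=2$. Since $n\le3^{\lfloor\log_2n\rfloor}$ for every integer $n\ge2$, the product is at most $3^m\le k^{\log_2 3}$. ∎

### Proof of Theorem 2

Write $a_i=\pi(U=i)$, $v_i=\pi(V=i)$ and $b_i=\pi(W=i)$ for a word $i$. For $i,j\in\Gamma$ put

$$
M_{ij}=\pi(V\notin\{i,j\}),\qquad
J_{ij}=\pi(\Lambda_0,U=i,W=j)=a_ib_jM_{ij}.
$$

*Part 1.* The event $\Lambda_0$ is determined before $X$, so (B) holds. On $\Lambda_0^c$, both sides of (A) equal $m_*$. It remains to bound the term of $\Lambda_0$.

With all indices in $\Gamma$, put

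$$
\nu_j=\sum_iJ_{ij}\le b_j(1-v_j),\qquad
\mu_{il}=\frac{b_lM_{il}}{\sum_jb_jM_{ij}}.
$$

Then $\hat\pi(\Lambda_0)=\sum_j\nu_j$ and $\hat\pi(\Lambda_0,\Lambda_y)=\sum_j\nu_jm_j$. Also, $\pi(\Lambda_y\mid\Lambda_x,\Lambda_0)$ is a convex combination over $i$ of the numbers $\sum_l\mu_{il}m_l$. So the term of $\Lambda_0$ is at most

$$
\max_i\Bigl|\sum_{j,l}\nu_j\mu_{il}(m_l-m_j)\Bigr|
\le\max_i\sum_{j\ne l}\nu_j\mu_{il}. \tag{A.2}
$$

Let $h\in\Gamma$ maximise $b_h$. Any other $l\in\Gamma$ differs from $h$ in at least $2n$ coordinates, each of which contributes a factor of at most $1/4$ to $b_hb_l$. So $b_l^2\le b_hb_l\le4^{-2n}$, and $b_l\le4^{-n}$. The terms of (A.2) with $j\ne h$ therefore total at most $2^n4^{-n}$.

For the remaining terms we use

$$
(1-v_i)(1-v_h)\le2M_{ih}. \tag{A.3}
$$

This is clear if $i=h$. Otherwise the left side is $M_{ih}+v_iv_h$. Exchange one coordinate at which $i$ and $h$ differ, giving words $i',h'$. Neither is $i$ or $h$, because these differ in at least two coordinates. By independence, $v_iv_h=v_{i'}v_{h'}\le v_{i'}\le M_{ih}$, which proves (A.3).

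Since $M_{il}\le1-v_i$, it follows that for $l\ne h$

$$
\nu_h\mu_{il}\le b_h(1-v_h)\frac{b_l(1-v_i)}{b_hM_{ih}}\le2b_l\le2\cdot4^{-n}.
$$

Hence (A.2) is at most $3\cdot2^{-n}$.

*Part 2.* The $2^n+1$ stages of $X$ give an exact partition, since the treatment probability is constant on each.

Conversely, take any partition with $k$ cells and $\beta_{\mathrm B}=0$. Make $U,V,W$ uniform, and fix the distribution of $Y$ in the untreated. Extend $J$ to the index set $\Gamma\cup\{*\}$ by $J_{**}=\pi(\Lambda_0^c)$ and $J_{i*}=J_{*i}=0$ for $i\in\Gamma$.

With $\eta=r^{-8n}$, we have $M=(1-2\eta)\mathbf 1\mathbf 1^{\mathsf T}+\eta I$, which is positive definite. So $J$ has rank $2^n+1$.

We can write $\pi(\Lambda_z,\Lambda_x^c)=\sum_i(1-e_i)L_{iz}$, where the matrix $L$ has $k$ columns and depends on neither $e$ nor $m$. Fix $m$, and put

$$
\rho_z(e)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z),\qquad g(e)=L\rho(e)-Jm.
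$$

Subtracting $\pi(\Lambda_x,\Lambda_y)=\sum_ie_i(Jm)_i$ from both the expression and the effect, we see that exactness means

$$
\sum_i(1-e_i)g_i(e)=0.
$$

Now $\rho$, and hence $g$, is unchanged when $e$ is rescaled. So $\sum_ig_i(e)=0$ and $\sum_ie_ig_i(e)=0$ hold separately. Differentiating the second identity in $e_j$ at $e=(\frac12,\dots,\frac12)$ gives

$$
g_j+\tfrac12\frac{\partial}{\partial e_j}\sum_ig_i=0.
$$

By the first identity, $g_j=0$ at this point, for every $j$. So $Jm$ lies in the column space of $L$ for every $m$ in an open cube. Hence $k\ge\operatorname{rank}J=2^n+1$.

*Part 3.* By part 2, there is a $\theta$ at which the two-cell expression differs from the effect. For all $i\in\Gamma$, replace $e_i$ by $\pi(\Lambda_x\mid\Lambda_0)$ and $m_i$ by $\pi(\Lambda_y\mid\Lambda_x,\Lambda_0)$. The new parameters are positive, and give the same joint distribution of $X$, $Y$ and the indicator of $\Lambda_0$. The expression is therefore unchanged, but it now equals the effect. ∎

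### Proof of Theorem 3

*Part 1.* For a stage $u\subseteq W_X$, let $\Lambda(u)$ be the event of passing through $u$, and $e_u$ the probability of its chosen edges. Then

$$
\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)
=\frac{\sum_ue_u\,\hat\pi(\Lambda_z,\Lambda(u),\Lambda_y)}{\sum_ue_u\,\hat\pi(\Lambda_z,\Lambda(u))},
$$

and $\hat\pi$ does not depend on the $e_u$. Put

$$
D_{zu}=\hat\pi(\Lambda_z)\,\hat\pi(\Lambda_z,\Lambda(u),\Lambda_y)
-\hat\pi(\Lambda_z,\Lambda(u))\,\hat\pi(\Lambda_z,\Lambda_y).
$$

If every $D_{zu}$ vanishes identically, then $\delta=0$. Otherwise fix $D=D_{zu}\not\equiv0$. Let $e_u\to1$, and $e_{u'}\to0$ for $u'\ne u$. The term of $\Lambda_z$ in Definition 3 tends to $|D|/\hat\pi(\Lambda_z,\Lambda(u))\ge|D|$. By continuity, $\delta$ is at least the maximum of $|D|$ on the closed product of simplices for the stages outside $W_X$.

Each manipulated path probability is a product of at most $d-1$ edge probabilities from distinct stages. So $D$ has integer coefficients, degree at most 2 in each stage, and total degree at most $2(d-1)$.

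Choose a face of least dimension on which $D$ is not identically zero. Suppose that a stage has $j\ge2$ edges available on this face. The restriction of $D$ vanishes when any one of their probabilities is zero, so it is divisible by their product. The degree bound forces $j=2$.

On this face, therefore,

$$
D=\gamma\prod_{i=1}^{s}p_i(1-p_i)
$$

for a non-zero integer $\gamma$, where $s\le d-1$. Taking every $p_i=1/2$ gives $\delta\ge4^{1-d}$.

*Part 2.* Eliminate one probability from each stage, and put

$$
Q=\bigl(\mathrm B-\hat\pi(\Lambda_y)\bigr)\prod_z\pi(\Lambda_x,\Lambda_z).
$$

This is a polynomial with integer coefficients, of degree at most $k+1$ in each stage and total degree at most $(k+1)d$. We have $|Q|\le\beta_{\mathrm B}$ on the closed parameter space.

If $\beta_{\mathrm B}>0$ then $Q\ne0$. Choose a monomial $\prod_it_i^{d_i}$ of $Q$ of greatest total degree, with every $d_i\ge1$, and set all other coordinates to zero. At most $k+1$ coordinates remain in each stage, so they may range independently over $[0,h]$, where $h=1/(k+1)$.

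Consider the divided difference of order $j\ge1$ at the $j+1$ extreme points of the Chebyshev polynomial of degree $j$ on $[0,h]$. It sends $t^j$ to 1 and lower powers to 0. Its weights alternate in sign, so their absolute values sum to the leading coefficient of that polynomial, which is $2^{2j-1}h^{-j}$ [10].

Apply the difference of order $d_i$ in each $t_i$. Every other remaining monomial has some exponent below the corresponding $d_i$, and is sent to 0. The result is therefore the coefficient of our monomial, a non-zero integer. Hence

$$
1\le(4/h)^{\sum_id_i}\max|Q|\le(4k+4)^{(k+1)d}\,\beta_{\mathrm B}. \qquad ∎
$$
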